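\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bU}{\bm{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\err}{\operatorname{err}}

\title{Unbiased Fixed-Rate ZFP: Encoder-Only Bias Correction\\ and a Threshold at One Bit per Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
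Lossy compression changes scientific data, and a systematic change can mislead the statistics computed from it. For the ZFP compressor, rounding before truncation reduces this bias. That remedy is unavailable in the fixed-rate mode, where the data determine the truncation point. In this paper, we ask whether a randomized encoder can make the existing fixed-rate decoder exactly unbiased for every block. We assume an exact inverse transform, no overflow, no rounding in the final conversion to floating point, and a common exponent at most one below the standard one. For blocks of $n=4^d$ values, we show that such an encoder exists if and only if at least $n+1$ bits follow the block header. Adding $n+1$ bits to any budget suffices to keep every coefficient error within $16d$ quantization steps of the original budget. With only $h\le n-9$ added bits, there are nearly constant blocks for which every unbiased encoding has a largest coefficient error of at least $2^{(n-h)/4}/20$ steps in root mean square. For every block, we determine the least such error up to a factor $O(d)$ and $O(d)$ additional steps. Finally, if the bit-plane code and the decoder may be replaced and randomness is shared, we show that there is a single stream that is unbiased at every truncation point past an overhead of one bit per value plus six bits.
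\end{abstract}

\section{Introduction}

Simulations and instruments produce more floating-point data than can be stored or moved, and lossy compression is a common response. The ZFP compressor \cite{zfp,zfpdoc} divides a $d$-dimensional array into blocks of $n=4^d$ values. It transforms each block, writes the coefficients in base $-2$, and codes their digits one bit plane at a time. Its fixed-rate mode cuts the stream of every block after the same number of bits. This gives direct access to any block and allows a simulation to keep its state in compressed form.

Worst-case bounds on the error of ZFP were proved by Diffenderfer et al.\ \cite{errorzfp} and extended to iterative methods by Fox et al.\ \cite{stability}. Hammerling et al.\ \cite{hammerling} observed a bias in climate data and proposed an offset in the decoder. Fox and Lindstrom \cite{bias} derived the bias of the fixed-precision mode and introduced \emph{precompression rounding}, which changes only the encoder. It cancels the truncation bias on average over the data, provided that trailing digits are uniformly random and that no coefficient loses its leading digit. They point out that it cannot be used in the fixed-rate mode, because the number of retained planes must be known beforehand.

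The obstacle is circular: rounding changes the digits, the digits change the code length, and the code length determines where one should have rounded. It is not clear whether this defeats one particular method or every encoder. We therefore ask the following question. \emph{Can the encoder alone make fixed-rate ZFP unbiased, and how much error must it accept to do so?} We require zero bias for each individual block, with the expectation taken over the random choices of the encoder. No assumption on the distribution of the data is then needed.

Let $m$ be the number of bits after the block header, and let $\Delta$ be the quantization step of a plane that the standard coder completes within these bits. In the idealized arithmetic of Section~\ref{sec:algorithm}, with errors measured in the maximum norm on the transform coefficients, we prove the following.
\begin{itemize}
\item[(i)] An encoder that is unbiased for all blocks exists if and only if $m\ge n+1$ (Theorems~\ref{thm:threshold} and~\ref{thm:main}).
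\item[(ii)] With $n+1$ additional bits, an unbiased encoder can guarantee an error of at most $16d\Delta$ (Theorem~\ref{thm:onebit}). With $h\le n-9$ additional bits, there are blocks for which every unbiased encoding has root mean square error at least $2^{(n-h)/4}\Delta/20$ (Corollary~\ref{cor:example}).
\item[(iii)] For every block, every $m\ge n+1$, and every $2\le p\le\infty$, the least $L^p$ error of an unbiased encoding lies between $\Phi_p/24$ and $48d(8\Delta+\Phi_p)$, where $\Phi_p$ is an explicit function of the coefficients. One encoder meets the upper bound for all $p$ (Theorems~\ref{thm:lower} and~\ref{thm:main}).
\item[(iv)] For $m\ge 3n-1$, a simpler encoder is unbiased and has uncorrelated coefficient errors. It rounds the last digits at random until the block fits (Theorem~\ref{thm:stopped}).
\end{itemize}
Theorem~\ref{thm:progressive} treats a budget that is unknown at encoding time. It is the only result that changes the decoder, and it requires shared randomness.

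Unbiased rounding to a grid chosen in advance is classical, both as stochastic rounding \cite{croci,survey} and as dithering \cite{roberts}. Pag\`es and Wilbertz \cite{dual} study unbiased rounding to general finite codebooks. Recent unbiased quantizers \cite{onebit,dash,jiang} design their own decoders and use a fixed number of bits per coordinate, while QSGD \cite{qsgd} uses a variable-length code and bounds its expected length. These results do not determine what is possible for the decoder of ZFP under a hard limit on the length. The closest idea that we know comes from sampling. Priority sampling \cite{priority} and Ting's adaptive threshold sampling \cite{ting} stay unbiased while a threshold adapts to a budget, and Ting proves this for thresholds given by stopping times. We apply that principle to digits and combine it with Horvitz--Thompson weighting \cite{ht}.

The paper is arranged as follows. Section~\ref{sec:background} fixes notation, and Section~\ref{sec:algorithm} describes the fixed-rate algorithm and counts its bits. Section~\ref{sec:bias} proves the limits that apply to all encoders. Section~\ref{sec:correction} constructs unbiased encoders, and Section~\ref{sec:progressive} considers progressive streams. Section~\ref{sec:conclusion} summarizes the results and their limitations.

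\section{Preliminaries: Definitions and Notation}\label{sec:background}

We keep the symbols $d$, $q$, $\ell$, $L_d$, and $\Delta$ of \cite{bias}. Table~\ref{tab:notation} lists the remaining notation. Throughout, $d\ge1$, $n=4^d$, and $q>2d$ is even. In ZFP, $d\le4$ and $q\in\{30,62\}$.

\begin{table}[ht]
\centering
\caption{Notation Table}\label{tab:notation}
\begin{tabular}{|c l c|}
\hline
Symbol & Description & Location\\
\hline\hline
$e(y)$ & plane of the leading negabinary digit of $y$ & \S\ref{sec:background}\\
$N_j$, $w_j$ & last index with a one in a plane $\ge j$, and $\min(N_j+1,n)$ & Definition~\ref{def:N}\\
$t=q+1$ & top plane for the standard exponent & \S\ref{sec:steps}\\
$m$ & number of bits after the block header & \S\ref{sec:step8}\\
$B_k$, $W_k$, $I_k$ & cost of the planes $\ge k$, a lower bound on it, and $m-W_k$ & \eqref{eq:BWI}\\
$\cD_m$, $\cK_m$ & all decoder outputs, and those used by our encoders & \S\ref{sec:encodings}\\
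$\err_p$ & $L^p$ norm of the largest coefficient error & Definition~\ref{def:encoding}\\
$\mu_u$, $\Phi_p$ & size of the trailing coefficients, and a weighted sum & Definition~\ref{def:Phi}\\
\hline
\end{tabular}
\end{table}

Every dyadic rational $y$ has a unique finite negabinary expansion $y=\sum_j y_{(j)}(-2)^j$ with $y_{(j)}\in\{0,1\}$. We call $y_{(j)}$ the digit in \emph{plane} $j$. The number $y$ is a multiple of $2^r$ exactly when its digits below plane $r$ vanish. Let $e(y)$ be the highest plane that contains a one, with $e(0)=-\infty$. By summing geometric series, the digits below plane $j$ contribute a number in the open interval $(-2)^j\cdot(-\frac23,\frac13)$. Hence $e(y)=j$ exactly when $y\in(-2)^j\cdot(\frac13,\frac43)$, and
\begin{equation}\label{eq:nega}
e(y)\ge j\ \Longrightarrow\ |y|>\tfrac13\,2^j,
\qquad\qquad
e(y)<j\ \Longrightarrow\ |y|<\tfrac23\,2^j .
\end{equation}

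\begin{definition}\label{def:N}
For a vector $\by$ of $n$ dyadic rationals and $j\in\Z$, let
\[
N_j(\by)=\max\{i: e(y_i)\ge j\},\qquad w_j(\by)=\min(N_j(\by)+1,\,n),
\]
where the maximum of the empty set is $0$. Both are nonincreasing in $j$, and $w_j(\by)\ge1$.
\end{definition}

An \emph{$r$-rounding} of a vector $\bb$ is a vector $\by\in2^r\Z^n$ with $\|\by-\bb\|_\infty<2^r$. If $j\ge r$ and $|b_i|\le2^j$, then $|y_i|\le2^j$, because $\pm2^j$ are multiples of $2^r$. By \eqref{eq:nega}, every $r$-rounding therefore satisfies
\begin{equation}\label{eq:round}
j\ge r\ \text{ and }\ |b_i|\le 2^j\quad\Longrightarrow\quad e(y_i)\le j+1 .
\end{equation}

\section{ZFP: The Fixed-Rate Algorithm}\label{sec:algorithm}

We number the eight steps of ZFP as in \cite{errorzfp,bias}. Step 7 is lossless and plays no role in the fixed-precision analysis. In the fixed-rate mode it decides which digits survive, so we describe it in full.

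\subsection{Steps 1--6}\label{sec:steps}
Let $\bx\ne\bm0$ be a block of $n$ floating-point numbers. Step 2 chooses the integer $\ell$ for which $2^{q-1}\le\|2^{-\ell}\bx\|_\infty<2^q$ and records it in a header. We call $\ell$ the \emph{standard exponent}. Steps 3 and 4 apply the matrix $L_d$, the $d$-fold Kronecker power of
\[
L=\frac1{16}\begin{bmatrix}4&4&4&4\\5&1&-1&-5\\-4&4&4&-4\\-2&6&-6&2\end{bmatrix}
\]
with its rows placed in sequency order. Our encoders start from the exact coefficients $\ba=2^{-\ell}L_d\bx$. These are dyadic rationals, and $\|\ba\|_\infty<2^q$ since $\|L_d\|_\infty=1$. We call any vector with these two properties a \emph{coefficient vector}. Steps 5 and 6 arrange the negabinary digits by plane. The top plane is $t=q+1$, which is odd. By \eqref{eq:nega}, $\ba$ has no one above plane $t$.

If the decoder recovers the coefficients $\by$, it returns $\hat\bx=2^\ell L_d^{-1}\by$. Since $\|L^{-1}\|_\infty=15/4$,
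\begin{equation}\label{eq:norms}
\|\by-\ba\|_\infty\le 2^{-\ell}\|\hat\bx-\bx\|_\infty\le(15/4)^d\,\|\by-\ba\|_\infty .
\end{equation}
For random $\by$, we have $\E\hat\bx=\bx$ if and only if $\E\by=\ba$.

The formula for $\hat\bx$ is our model of the decoder. It treats the inverse transform as exact, assumes that neither the integers nor the exponent overflow, and omits the final rounding to floating point. The integer inverse transform of ZFP is exact when the lowest $2d$ stored planes vanish \cite[Section~3.3]{bias}, and the encoders of Section~\ref{sec:correction} always satisfy this condition.

\subsection{Step 7}
The coder \cite{zfpdoc} visits the planes downward from a top plane $T$. It keeps a counter $N$, initially $0$. In each plane, it first emits the digits of coefficients $1,\dots,N$. Then, as long as $N<n$, it emits a \emph{test} bit that tells whether any of the coefficients $N+1,\dots,n$ has a one in this plane. A negative test ends the plane. After a positive test, the coder \emph{scans}: it emits the digits $N+1,N+2,\dots$ through the next one, and sets $N$ to the index of that one. If a scan reaches index $n$, that digit must be a one and is not emitted.

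Lemma~\ref{lem:cost} collects the bit counts that we need.

\begin{lemma}\label{lem:cost}
Let $\by$ have no one above the top plane $T$.
\begin{itemize}
\item[(i)] Plane $j$ takes $w_j(\by)+g_j(\by)$ bits, where $g_j(\by)$ is the number of indices $i$ with $N_{j+1}(\by)<i<n$ and $e(y_i)=j$.
\item[(ii)] Let $\by\in2^r\Z^n$ with $r\le T$. Let $M$ be the last index of a nonzero entry, and let $G$ be the number of nonzero entries among the first $n-1$. Then all ones of $\by$ are conveyed by the first $\sum_{j=r+1}^Tw_j(\by)+M+G$ bits.
\item[(iii)] If the decoder obtains $\by$ from some string of $m$ bits and $y_i\ne0$, then $m\ge i+\sum_{j=e(y_i)+1}^Tw_j(\by)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) After plane $j$, the counter equals $N_j(\by)$. The plane accounts for $N_j(\by)$ digits, one positive test for each one found by a scan, and a negative test if $N_j(\by)<n$. If a scan finds a one at index $n$, the omitted digit cancels its test.

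(ii) The negative test of plane $r$ is not needed, so this plane contributes at most $M+g_r(\by)$ bits. Each nonzero entry is counted in at most one $g_j(\by)$, and entry $n$ is never counted.

(iii) The planes above $e(y_i)$ were read completely, and (i) applies to them. In plane $e(y_i)$, the decoder read the first $i-1$ digits and then either digit $i$ or, at some earlier point, a test bit.\footnote{If the bits run out during a scan, a decoder may either ignore the scan or place a one at the next unread index. The argument covers both conventions.}
\end{proof}

\subsection{Step 8}\label{sec:step8}
The fixed-rate mode keeps the first $m$ bits after the header, and the decoder sets the missing digits to zero. For the input $\ba$, we abbreviate $N_j=N_j(\ba)$ and $w_j=w_j(\ba)$, and we define
\begin{equation}\label{eq:BWI}
B_k=\sum_{j=k}^t\bigl(w_j+g_j(\ba)\bigr),\qquad W_k=\sum_{j=k}^tw_j,\qquad I_k=m-W_k .
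\end{equation}
Thus $B_k$ is the number of bits needed to complete plane $k$, and $W_k\le B_k$. The sequence $I_k$ is nondecreasing and equals $m$ for $k>t$.

We call a plane $k$ \emph{affordable} if $2d\le k\le t+1$ and $B_k\le m$, and we then write $\Delta=2^k$. Plane $t+1$ is always affordable. Truncating $\ba$ after an affordable plane causes an error of less than $\frac23\Delta$, which is the benchmark for our results.

\subsection{Defining Unbiased Encodings}\label{sec:encodings}
An encoder may also write a different exponent $\ell+s$ in the header. We continue to express coefficients in units of $2^\ell$, so the stored integers are $2^{-s}\by$. Since $(-2)^s\,2^{-s}\by=(-1)^s\by$, this amounts to coding the digits of $(-1)^s\by$ from the top plane $T=t+s$. We allow every $s\ge-1$. A smaller $s$ would scale the largest entry of $\bx$ to magnitude at least $2^{q+1}$, which is the limit of the decoder's $(q+2)$-bit integers.

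Let $\cD_m$ be the set of vectors that the decoder obtains from some string of $m$ bits and some $s\ge-1$.

\begin{definition}\label{def:encoding}
An \emph{$m$-bit encoding} of $\ba$ is a random vector $\bY$ with values in $\cD_m$. It is \emph{unbiased} if $\E\bY=\ba$. We write $\err_p(\bY)$ for the $L^p$ norm of the random variable $\|\bY-\ba\|_\infty$.
\end{definition}

The lower bounds apply to all such encodings. The constructions use a smaller set. For even $s\ge0$, let $\cK_{m,s}$ consist of the vectors $\by\in2^{s+2d}\Z^n$ that have no one above plane $t+s$ and whose ones are all conveyed by the first $m$ bits when $T=t+s$. Let $\cK_m$ be the union of these sets. Steps 7 and 8 store a vector of $\cK_m$ without loss, so $\cK_m\subset\cD_m$.

\section{Understanding Bias in Fixed-Rate ZFP}\label{sec:bias}

An unbiased encoder must sometimes give a nonzero value to each nonzero coefficient, however small that coefficient is. Reaching index $i$ costs $i$ bits, and these bits are then unavailable to the large coefficients. This section measures the resulting conflict.

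\subsection{The Rate Threshold}
Theorem~\ref{thm:threshold} shows that bias cannot be avoided at one bit per value or less.

\begin{theorem}\label{thm:threshold}
If $m\le n$ and $a_n>0$, then $\ba$ has no unbiased $m$-bit encoding.
\end{theorem}

\begin{proof}
Let $\bz\in\cD_m$ be obtained with the shift $s$, and suppose that $z_n>0$. The sign of a number is determined by the parity of its leading plane, so $e((-1)^sz_n)$ has the parity of $s$. The top plane $t+s$ has the opposite parity and therefore lies above it. Lemma~\ref{lem:cost}(iii) gives $m\ge n+1$. Hence $z_n\le0$ for every $\bz\in\cD_m$.
\end{proof}

\subsection{The Least Possible Error}
Now let $m\ge n+1$, and let $k$ be affordable. Then $I_k\ge0$. For $k+2\le u\le t$, we have $I_u\ge w_k+w_{k+1}>N_k$. For $u>t$, we have $I_u=m>n$. Together with \eqref{eq:nega}, this gives
\begin{equation}\label{eq:tail}
I_u>N_k\quad\text{and}\quad |a_i|<\tfrac23\Delta\qquad\text{for all } u\ge k+2 \text{ and } I_u\le i\le n .
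\end{equation}

\begin{definition}\label{def:Phi}
For $k+4\le u\le t$, let $\mu_u=\max\{|a_i|: I_u\le i\le n\}$. For $2\le p<\infty$, let
\[
\Phi_p=\Bigl(\sum_{u=k+4}^{t}2^{(p-1)u}\mu_u\Bigr)^{1/p},
\qquad
\Phi_\infty=\lim_{p\to\infty}\Phi_p=\max\{2^u:\mu_u>0\}.
\]
Empty sums and maxima are zero.
\end{definition}

Lemma~\ref{lem:far} shows that a stream that reaches an index $i\ge I_u$ must make an error of order $2^u$ in some coefficient.

\begin{lemma}\label{lem:far}
Let $k+4\le u\le t$ and $I_u\le i\le n$. Then $|a_i|<2^u/24$. Moreover, every $\bz\in\cD_m$ with $z_i\ne0$ satisfies $\|\bz-\ba\|_\infty>2^u/24$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:tail} and $2^u\ge16\Delta$. For the second, suppose that $\|\bz-\ba\|_\infty\le2^u/24$. Let $s\ge-1$ be the shift used for $\bz$, and put $\bz'=(-1)^s\bz$.

Let $u\le j\le t$. If $i'=N_j\ge1$, then \eqref{eq:nega} gives
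\[
|z'_{i'}|>\tfrac13\,2^j-\tfrac1{24}\,2^u>\tfrac23\,2^{j-2},
\]
and so $e(z'_{i'})\ge j-2$. Hence $w_{j-2}(\bz')\ge w_j$, which also holds if $N_j=0$. Since $w_{t-1}(\bz')\ge1$ and $t-1\le t+s$, we obtain
\[
\sum_{j=u-2}^{t+s}w_j(\bz')\ge W_u+1 .
\]
On the other hand, $|z'_i|<2^u/12=\frac13\,2^{u-2}$, so $e(z'_i)<u-2$. Lemma~\ref{lem:cost}(iii) yields $m\ge i+W_u+1$. This contradicts $i\ge I_u$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $m\ge n+1$, and let $k$ be affordable for the coefficient vector $\ba$. Every unbiased $m$-bit encoding $\bY$ of $\ba$ satisfies
\[
\err_p(\bY)\ge\Phi_p/24\qquad\text{for all } 2\le p\le\infty .
\]
In addition, $\err_2(\bY)^2\ge2^u\mu_u/48$ for $k+4\le u\le t$.
\end{theorem}

\begin{proof}
Put $R=\|\bY-\ba\|_\infty$, and let $I_u\le i\le n$. By Lemma~\ref{lem:far}, $Y_i$ vanishes unless $R>2^u/24$, and in that case $|Y_i|\le|a_i|+R\le2R$. Since $|a_i|=|\E Y_i|$,
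\begin{equation}\label{eq:mu}
\mu_u\le2\,\E\bigl[R\,\mathbf 1\{2^u<24R\}\bigr].
\end{equation}
Multiplying by $2^u$ proves the last claim. For $2\le p<\infty$, the sum of $2^{(p-1)u}$ over all $u$ with $2^u<24R$ is at most $2(24R)^{p-1}$. Hence
\[
\Phi_p^p\le4\cdot24^{p-1}\,\E R^p\le24^p\,\E R^p .
\]
The case $p=\infty$ follows by taking the limit.
\end{proof}

\subsection{A Nearly Constant Block}
A constant block with weak noise is the case that \cite[Section~5]{bias} identifies as lying outside its assumptions. It is also a case in which zero bias is very expensive.

\begin{corollary}\label{cor:example}
Let $2d\le k\le q$ and $\Delta=2^k$. Let $a_1=3\cdot2^{q-2}$, $a_n=\Delta/4$, and $|a_i|\le\Delta/4$ for $1<i<n$. Let $m=B_k+h$ with $0\le h\le n-9$. Then every unbiased $m$-bit encoding $\bY$ of $\ba$ satisfies
\[
\err_2(\bY)\ge\tfrac1{20}\,2^{(n-h)/4}\,\Delta .
\]
\end{corollary}

\begin{proof}
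If $m\le n$, there is no unbiased encoding by Theorem~\ref{thm:threshold}. Let $m\ge n+1$. We have $e(a_1)=q$ and $e(a_i)<k$ for $i>1$. Hence $B_k=2+2(t-k)$, and
\[
W_u=1+2(t-u),\qquad I_u=h+1+2(u-k)\qquad\text{for } k\le u\le t .
\]
Take $u=k+\lfloor(n-h-1)/2\rfloor$. Then $u\ge k+4$. Also $u\le t$, because
\[
h+1+2(u-k)\le n\le m-1=h+1+2(t-k).
\]
Thus $I_u\le n$ and $\mu_u=\Delta/4$. Since $u-k\ge(n-h-2)/2$, Theorem~\ref{thm:lower} gives $\err_2(\bY)^2\ge2^{(n-h)/2}\Delta^2/384$.
\end{proof}

For a concrete case, take $d=3$, $q=62$, $k=22$, $h=0$, and $a_i=0$ for $1<i<n$. The entries of $L_3^{-1}\ba$ are multiples of $2^{14}$ in $[2^{61},2^{62})$, so they form a double-precision block. Here $m=84$, which with the 12-bit header is a rate of 1.5 bits per value. Plain truncation has error $\Delta/4$. Every unbiased encoding has root mean square error greater than $3200\,\Delta$.

\section{Fixed-Rate Bias Correction}\label{sec:correction}

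We now construct unbiased encoders. Section~\ref{sec:stopped} removes the circular dependence between rounding and code length. Section~\ref{sec:groups} reduces the cost of the small coefficients, and Section~\ref{sec:error} combines the two steps.

\subsection{The Stopped Rounding Operator}\label{sec:stopped}
The stream is written from the most significant digit to the least. We round in the opposite order, so that the decision to stop depends only on random choices that have already been made.

\begin{definition}\label{def:stopped}
Let $\bb$ be a vector of dyadic rationals and $\cK$ a set of vectors. Start with $\by=\bb$. Visit the planes $j$ in increasing order, beginning with any $j$ for which $\bb\in2^j\Z^n$. In each plane, visit $i=n,n-1,\dots,1$. If $y_i$ is an odd multiple of $2^j$, add $2^j$ or $-2^j$ to it according to an independent fair coin. Stop as soon as $\by\in\cK$, possibly at the start. The result is the \emph{stopped rounding} $S_{\cK}(\bb)$.
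\end{definition}

\begin{lemma}\label{lem:stopped}
Suppose that $\cK$ contains every $r$-rounding of $\bb$. Then the procedure stops after a bounded number of steps, and $\bY=S_{\cK}(\bb)$ has the following properties.
\begin{itemize}
\item[(i)] Each $Y_i$ lies between $2^r\lfloor2^{-r}b_i\rfloor$ and $2^r\lceil2^{-r}b_i\rceil$. In particular, $\|\bY-\bb\|_\infty<2^r$.
\item[(ii)] $\E\bY=\bb$, and the entries of $\bY$ are uncorrelated.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $j<r$, both endpoints are even multiples of $2^j$. A step in plane $j$ therefore cannot move $y_i$ out of the interval. Once all planes $j<r$ have been visited, $\by$ is an $r$-rounding of $\bb$, so the procedure has stopped by then.

(ii) Each step changes at most one entry, by an amount whose conditional mean is zero. Hence $y_i-b_i$ is a martingale, and so is $(y_i-b_i)(y_{i'}-b_{i'})$ for $i\ne i'$. Both start at zero, and the optional stopping theorem for bounded stopping times applies.
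\end{proof}

Theorem~\ref{thm:stopped} presents the resulting encoder, which keeps the standard exponent. We write $S_m=S_{\cK_{m,0}}$.

\begin{theorem}\label{thm:stopped}
Let $m\ge3n-1$, and let $\ba$ be a coefficient vector.
\begin{itemize}
\item[(i)] $S_m(\ba)$ is an unbiased $m$-bit encoding of $\ba$ with uncorrelated entries.
\item[(ii)] If $2d\le k\le q$ and $m\ge B_k+3n-1$, then $\|S_m(\ba)-\ba\|_\infty<2^k$ for every outcome.
\item[(iii)] If $3n-1\le m'\le m$, then $S_{m'}(S_m(\ba))$, computed with fresh coins, has the same distribution as $S_{m'}(\ba)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) A $q$-rounding of $\ba$ has entries in $\{0,\pm2^q\}$, so its ones lie in the planes $q$ and $t$. By Lemma~\ref{lem:cost}(ii), it needs at most $n+n+(n-1)$ bits. Lemma~\ref{lem:stopped} applies with $r=q$.

(ii) Let $\by$ be a $k$-rounding of $\ba$. By \eqref{eq:round}, it has no one above plane $t$. If $j\ge k+2$ and $i>N_{j-2}$, then $|a_i|<2^{j-2}$, so $e(y_i)<j$ by \eqref{eq:round}. Hence $w_j(\by)\le w_{j-2}$ for $j\ge k+2$. By Lemma~\ref{lem:cost}(ii), $\by$ needs at most $W_k+3n-1\le m$ bits. Lemma~\ref{lem:stopped} applies with $r=k$.

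(iii) Since $\cK_{m',0}\subset\cK_{m,0}$, the procedure for $m'$ does not stop before the procedure for $m$. When it is restarted from $S_m(\ba)$, the steps that were already taken change nothing, because their digits are already zero. The later steps are those of the original procedure.
\end{proof}

Part (iii) says that lowering the rate of a stored block, at the same exponent, incurs no penalty from rounding twice. It is a distributional form of the multi-resolution property of \cite{li}.

The margin of $3n-1$ bits in part (ii) covers the worst case. The encoder does not reserve these bits. The next theorem shows that, for a block whose leading digits are stable, it rounds exactly where the standard stream is cut and has the least possible variance.

\begin{theorem}\label{thm:highrate}
Let $m\ge3n-1$, and let $k$ be the least affordable plane. Suppose that every $a_i$ is farther than $(1+\sqrt n)\Delta$ from all of the points $(-2)^j/3$, $j\in\Z$. Put $\Delta_i=\Delta/2$ if $k>2d$ and $i\le m-B_k$, and put $\Delta_i=\Delta$ otherwise. Then the entries of $S_m(\ba)$ are independent, and entry $i$ is the stochastic rounding of $a_i$ to the adjacent multiples of $\Delta_i$. No unbiased encoding $\bY$ with values in $\cK_{m,0}$ has a smaller value of $\E\|\bY-\ba\|_2^2$.
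\end{theorem}

\begin{proof}
The points $(-2)^j/3$ are the endpoints of the intervals on which $e(\cdot)$ is constant, and they accumulate at $0$. Hence $|a_i|>\Delta$ and $e(a_i)\ge k$ for all $i$. Let $C$ be the set of dyadic vectors $\by$ with $e(y_i)=e(a_i)$ for all $i$. By Lemma~\ref{lem:cost}(i), each $\by\in C$ needs $B_k$ bits to complete plane $k$, after which its digits are emitted one bit each. If $k>2d$, the minimality of $k$ gives $m-B_k<n$. Thus a vector of $C$ lies in $\cK_{m,0}$ exactly when it lies on the grid $\prod_i\Delta_i\Z$.

The steps that clear the digits below this grid come first in Definition~\ref{def:stopped}. They move each entry by less than $\Delta$, so the vector stays in $C$, and the procedure has stopped by the end of these steps. If it stops earlier, the vector is already on the grid and the rest of these steps would change nothing. The entries use separate coins, and the first claim follows.

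Let $\alpha_i=\Delta_i\lfloor a_i/\Delta_i\rfloor$ and $f(\bz)=\sum_i(z_i-\alpha_i)(z_i-\alpha_i-\Delta_i)$. On the grid, every term is nonnegative. If $\bz\notin C$, one term exceeds $n\Delta^2$ and each other term is at least $-\Delta^2/4$. Hence $f\ge0$ on $\cK_{m,0}$. Since $f(\bz)-\|\bz-\ba\|_2^2$ is affine in $\bz$, every unbiased $\bY$ with values in $\cK_{m,0}$ satisfies
\[
\E\|\bY-\ba\|_2^2=\E f(\bY)-f(\ba)\ge-f(\ba).
\]
Equality holds for $S_m(\ba)$, on which $f$ vanishes.
\end{proof}

The last step is the empty-sphere argument of dual quantization \cite{dual}. Averaged over a uniform position of $a_i$ within its grid cell, the mean square error of entry $i$ is $\Delta_i^2/6$. The corresponding values are $\Delta_i^2/9$ for truncation and $\Delta_i^2/12$ for rounding to nearest, neither of which is unbiased for every individual block.

\subsection{Grouping the Small Coefficients}\label{sec:groups}
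Independent rounding can spend three bits on a small coefficient. One bit reaches it, one pays for a positive test, and one is needed when its sign disagrees with that of the plane, since $-(-2)^r=(-2)^{r+1}+(-2)^r$. To avoid the last two costs, we transmit only one randomly chosen group of small coefficients. The members of a group have the same sign, and a group is large only if it ends well before the available bits run out. Lemma~\ref{lem:fit} shows that such a group fits together with the large coefficients.

\begin{lemma}\label{lem:fit}
Let $m\ge n+1$, $u\ge2d$, $r\ge u+3$, and $H=N_{u+1}$. Let $A\subset\{H+1,\dots,n\}$ satisfy one of the following conditions:
\[
\textup{(a)}\ A=\emptyset\text{ and }H\le I_u;\qquad
\textup{(b)}\ A=\{i\}\text{ and }i<I_u;\qquad
\textup{(c)}\ A\ne\emptyset\text{ and }\max A+|A|<I_u .
\]
Suppose that $|b_i|\le2|a_i|$ for $i\le H$, that $b_i$ lies between $0$ and $(-2)^r$ for $i\in A$, and that $b_i=0$ otherwise. Then every $r$-rounding $\by$ of $\bb$ lies in $\cK_m$.
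\end{lemma}

\begin{proof}
We may assume that $\by\ne\bm0$. For $i\in A$, we have $y_i\in\{0,(-2)^r\}$, so these entries have no one above plane $r$. With $M$ and $G$ as in Lemma~\ref{lem:cost}(ii), each of (a)--(c) gives
\begin{equation}\label{eq:MA}
M+|A|\le I_u .
\end{equation}
We choose an odd top plane $T\ge t$ and count the bits.

First let $H=0$. Take the least odd $T\ge\max(t,r)$. Then $\by$ needs at most $(T-r)+M+G$ bits, and $G\le|A|$. If $u\le t$, then $T-r\le t+1-u\le W_u$, and \eqref{eq:MA} bounds the count by $m$. If $u>t$, then $T-r\le1$ and $I_u=m$. In case (c), the count is at most $m$. In case (b), we have $M+G\le n$, so the count is at most $n+1\le m$.

Now let $H\ge1$. Take the least odd $T\ge\max(t+2,r+1)$. Since $|b_i|\le\max(2^t,2^r)$ for all $i$, \eqref{eq:round} shows that $\by$ has no one above plane $T$. Let $j\ge r+2$ and $N_{j-3}<i\le H$. Then $|b_i|\le2|a_i|<2^{j-2}$, so $e(y_i)<j$ by \eqref{eq:round}. Hence $w_j(\by)\le w_{j-3}$ for $j\ge r+2$.

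If $T=t+2$, the sum of $w_j(\by)$ over $r+2\le j\le T$ is therefore at most $W_{r-1}\le W_{u+2}$. If $T>t+2$, then $r\ge t+2$ and $T\le r+2$, so the sum has at most one term, which is at most $w_{r-1}=1$. In both cases it is at most $W_{u+2}+1$. Furthermore, $w_{r+1}(\by)\le\min(H+1,n)=w_{u+1}$ and
\[
G\le\min(H,n-1)+|A|\le w_u-1+|A| .
\]
By Lemma~\ref{lem:cost}(ii) and \eqref{eq:MA}, the number of bits needed is at most
\[
(W_{u+2}+1)+w_{u+1}+M+(w_u-1+|A|)=W_u+M+|A|\le m .
\]

It remains to check that $r\ge s+2d$ for the even shift $s=T-t$. If $s\le2$, this follows from $r\ge2d+3$. Otherwise $T\le r+2$, so $r-s\ge t-2=q-1\ge2d$.
\end{proof}

Let $\Lambda=2^\lambda$ be the least power of two with $\Lambda\ge4d+2$. Then $\lambda\ge3$. Also $\Lambda\le8d$, because the power of two in $(4d,8d]$ is at least $4d+2$. Lemma~\ref{lem:groups} forms the groups and bounds the probability that they require.

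\begin{lemma}\label{lem:groups}
Let $J\subset\{1,\dots,n\}$ be a nonempty interval with $\max J<I_u$. The indices $i\in J$ with $a_i\ne0$ can be partitioned into at most $4d+2$ groups $A$, each with a plane $r(A)\in\{u+\lambda,u+\lambda+1\}$, so that the following hold.
\begin{itemize}
\item[(i)] Each group satisfies \textup{(b)} or \textup{(c)} of Lemma~\ref{lem:fit}.
\item[(ii)] With $\pi_A=2^{-r(A)}\max_{i\in A}|a_i|$, the number $a_i/\pi_A$ lies between $0$ and $(-2)^{r(A)}$ for all $i\in A$.
\item[(iii)] $\sum_A\pi_A\le\frac34\,2^{-u}\max_{i\in J}|a_i|$.
\end{itemize}
\end{lemma}

\begin{proof}
Rank the elements of $J$ from the right, starting at $1$. Form one piece from rank $1$ and, for $v=1,\dots,2d$, one piece from the ranks in $(2^{v-1},2^v]$. The first piece satisfies (b). A nonempty subset $A$ of piece $v$ has $\max A\le\max J-2^{v-1}$ and $|A|\le2^{v-1}$, so it satisfies (c).

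Split each piece according to the sign of $a_i$, discarding zeros, and choose $r(A)$ so that $(-2)^{r(A)}$ has that sign. This gives (i) and (ii). The two groups of a piece have different planes, so together they contribute at most $\frac32\,2^{-u-\lambda}\max_{i\in J}|a_i|$ to the sum. There are at most $2d+1\le\Lambda/2$ pieces, which gives (iii).
\end{proof}

The vectors $\bb$ below are rational but need not be dyadic. For such a vector, $S_{\cK_m}(\bb)$ means that we first round each entry stochastically to the adjacent integers and then apply Definition~\ref{def:stopped}. The first operation preserves the mean. For $r\ge0$, it also keeps each entry in the interval of Lemma~\ref{lem:stopped}(i), so every $r$-rounding of the result is an $r$-rounding of $\bb$. Thus Lemma~\ref{lem:stopped}(i) and the identity $\E\bY=\bb$ remain valid.

\subsection{Compression Error of the Corrected Encoder}\label{sec:error}
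We first show that one additional bit per value removes the exponential growth in Corollary~\ref{cor:example}.

\begin{theorem}\label{thm:onebit}
Let $\ba$ be a coefficient vector, $2d\le k\le t+1$, $\Delta=2^k$, and $m\ge B_k+n+1$. Then $\ba$ has an unbiased $m$-bit encoding $\bY$ with $\err_\infty(\bY)\le2\Lambda\Delta\le16d\Delta$.
\end{theorem}

\begin{proof}
We have $I_k\ge n+1$. Apply Lemma~\ref{lem:groups} with $u=k$ to $J=\{N_{k+1}+1,\dots,n\}$. If $J$ is empty, there are no groups. On $J$ we have $|a_i|<\frac43\Delta$, so $\sum_A\pi_A\le1$.

Choose the group $A$ with probability $\pi_A$, and put $r=r(A)$. With the remaining probability, take $A=\emptyset$ and $r=k+3$. Set $b_i=a_i$ for $i\le N_{k+1}$, $b_i=a_i/\pi_A$ for $i\in A$, and $b_i=0$ otherwise. Then $\E\bb=\ba$. By Lemmas~\ref{lem:fit} and~\ref{lem:stopped}, $\bY=S_{\cK_m}(\bb)$ is an $m$-bit encoding with $\E[\bY\mid\bb]=\bb$, so it is unbiased.

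For $i\le N_{k+1}$, the error is less than $2^r$. For $i\in A$, both $Y_i$ and $a_i$ lie between $0$ and $(-2)^r$. For the other indices, $Y_i=0$ and $|a_i|<2\Delta$. Hence $\|\bY-\ba\|_\infty\le2^r\le2\Lambda\Delta$.
\end{proof}

For $d=1,2,3,4$, the factor $2\Lambda$ equals $16$, $32$, $32$, and $64$. Without spare bits, distant coefficients can be reached only from coarser planes. Our main theorem assigns each of them to a plane from which it can be reached, and it matches Theorem~\ref{thm:lower} for every block.

\begin{theorem}\label{thm:main}
Let $m\ge n+1$, and let $k$ be affordable for the coefficient vector $\ba$. Then $\ba$ has an unbiased $m$-bit encoding $\bY$ such that, for all $2\le p\le\infty$,
\[
\err_p(\bY)\le48d\,(8\Delta+\Phi_p).
\]
Consequently, $\err_p(\bY)\le384d\,\bigl(\Delta+3\err_p(\bY')\bigr)$ for every unbiased $m$-bit encoding $\bY'$ of $\ba$.
\end{theorem}

\begin{proof}
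\emph{Groups.} Define
\[
J_{k+4}=\{i\le n: N_{k+2}<i<I_{k+4}\},\qquad
J_u=\{i\le n: I_{u-1}\le i<I_u\}\quad(k+5\le u\le t+1).
\]
By \eqref{eq:tail} and $I_{t+1}=m>n$, these intervals partition $\{N_{k+2}+1,\dots,n\}$. On $J_{k+4}$ we have $|a_i|<\frac83\Delta$. On $J_u$ with $u\ge k+5$, we have $|a_i|\le\mu_{u-1}<\frac23\Delta$. Apply Lemma~\ref{lem:groups} to each nonempty $J_u$ with its own $u$. Summing over all groups gives
\[
\sum_A\pi_A\le\frac34\cdot\frac{8\Delta}{3}\,2^{-k-4}+\frac34\cdot\frac{2\Delta}{3}\sum_{u\ge k+5}2^{-u}=\frac18+\frac1{32}<\frac12 .
\]

\emph{Encoder.} Draw a random triple $(u,A,r)$ as follows. For each group $A$ of each $J_v$, take $(v,A,r(A))$ with probability $\pi_A$. With the remaining probability, take $(k+1,\emptyset,k+4)$. In all cases, $r\ge u+3$ and $N_{u+1}\le N_{k+2}$. For $i\le N_{k+2}$, let $\rho_i=\Pr(i\le N_{u+1})$. The last case alone shows that $\rho_i>\frac12$. Set
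\[
b_i=\begin{cases}a_i/\rho_i&\text{if } i\le N_{u+1},\\ a_i/\pi_A&\text{if } i\in A,\\ 0&\text{otherwise.}\end{cases}
\]
Then $\E\bb=\ba$. Lemma~\ref{lem:fit} applies to every outcome. For $A=\emptyset$, condition (a) reads $N_{k+2}\le I_{k+1}$. It follows from $I_{k+1}\ge w_k$ if $k\le t$, and from $N_{k+2}=0$ if $k=t+1$. By Lemma~\ref{lem:stopped}, $\bY=S_{\cK_m}(\bb)$ is an unbiased $m$-bit encoding of $\ba$.

\emph{Error of one outcome.} Whenever $i>N_{u+1}$, we have $|a_i|<2^{u+1}\le2^r/4$. For such $i$, either $Y_i=0$ or both $Y_i$ and $a_i$ lie between $0$ and $(-2)^r$, so $|Y_i-a_i|\le2^r$. For $i\le N_{u+1}$, we have $|Y_i-b_i|<2^r$ and
\[
|b_i-a_i|=|a_i|\,\frac{1-\rho_i}{\rho_i}\le2\,\E\bigl[\,|a_i|\,\mathbf 1\{i>N_{u+1}\}\bigr]\le\tfrac12\,\E2^r .
\]
Hence $\|\bY-\ba\|_\infty\le2^r+\frac12\E2^r$, and $\err_p(\bY)\le\frac32(\E2^{pr})^{1/p}$ for finite $p$.

\emph{Moments.} If $u\le k+4$, then $2^r\le32\Lambda\Delta$. A group $A$ of $J_v$ with $v\ge k+5$ has $2^{r(A)}\le4\Lambda\,2^{v-1}$, and therefore
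\[
\pi_A\,2^{p\,r(A)}\le(4\Lambda)^{p-1}\,2^{(p-1)(v-1)}\mu_{v-1}.
\]
Each $J_v$ has at most $4d+2\le\Lambda$ groups. It follows that
\[
\E2^{pr}\le(32\Lambda\Delta)^p+(4\Lambda)^p\,\Phi_p^p .
\]
Thus $\err_p(\bY)\le6\Lambda(8\Delta+\Phi_p)\le48d(8\Delta+\Phi_p)$. The encoding does not depend on $p$, so the case $p=\infty$ follows by taking the limit. The last claim follows from Theorem~\ref{thm:lower}.
\end{proof}

Theorems~\ref{thm:threshold} and~\ref{thm:main} together show that $m=n+1$ is the exact threshold for an encoder that is unbiased on all blocks. We have not optimized the constants in Theorem~\ref{thm:main}. Its factor is logarithmic in $n$, whereas the error that it describes can be exponential in $n$. Unlike Theorem~\ref{thm:stopped}, the two theorems of this subsection may raise the common exponent, and their coefficient errors may be correlated.

\section{Progressive Bias Correction}\label{sec:progressive}

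The encoders above know $m$. A ZFP stream can also be truncated after it has been written, so we ask whether one stream can be unbiased at all lengths. We show that this is possible, again with an overhead of about one bit per value, if Step 7 and the decoder may be replaced and both sides share a random vector.

Dithered progressive codes are known \cite{uqdm}. The issue here is that the number of refinement stages received within a given number of bits depends on the dither. We make the last usable stage a stopping time. To do so, we need nested codewords of prescribed lengths. Lemma~\ref{lem:kraft} is a finite form of the layered Kraft--Chaitin theorem of Barmpalias and Lewis-Pye \cite{layered}, and we include its short proof. Dyadic intervals are half-open.

\begin{lemma}\label{lem:kraft}
Let the nodes $v$ of a finite rooted forest carry integers $\nu(v)\ge0$ that do not decrease from parent to child, with $\sum_v2^{-\nu(v)}\le1$. Then there are nonempty sets $\Omega(v)\subset[0,1)$ with the following properties. Each $\Omega(v)$ is a union of dyadic intervals of length $2^{-\nu(v)}$ and is contained in the set of its parent. The sets of siblings are disjoint, as are the sets of distinct roots.
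\end{lemma}

\begin{proof}
Working up from the leaves, let $\omega(v)$ be the least positive multiple of $2^{-\nu(v)}$ that is at least the sum of $\omega$ over the children of $v$. It exceeds that sum by at most $2^{-\nu(v)}$. Hence the sum of $\omega$ over the roots is at most $1$.

Now divide $[0,1)$ among the roots, and each $\Omega(v)$ among the children of $v$, giving each node a set of measure $\omega$. Serve the nodes in order of increasing $\nu$. When a node $v'$ is served, the unused part is a union of dyadic intervals of length $2^{-\nu(v')}$ and has measure at least $\omega(v')$, so the choice is possible.
\end{proof}

\begin{theorem}\label{thm:progressive}
Let $h=n+\lceil\log_2(q+1)\rceil$, which is at most $n+6$ in ZFP. Let the encoder and decoder share a vector $\bU$ that is uniform on $[0,2^{t+1})^n$. There is a code that assigns one stream to each coefficient vector $\ba$ such that, for every $m\ge0$, the estimate $\hat\ba$ decoded from the first $m+h$ bits has the following properties, for every plane $k$ that is affordable with $m$ bits.
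\begin{itemize}
\item[(i)] $\|\hat\ba-\ba\|_\infty\le\Delta/2$ for every value of $\bU$.
\item[(ii)] $\E\hat\ba=\ba$.
\item[(iii)] The entries of $\hat\ba$ are uncorrelated and have a common variance, which is at most $\Delta^2/12$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Cells.} Let $2d\le j\le t+1$. There are at most $q+1$ such levels. For each vector $\by$ whose ones lie in the planes $j,\dots,t$, call the open cube $Z=\by+\bigl((-2)^j\cdot(-\frac23,\frac13)\bigr)^n$ a \emph{cell} of level $j$. Let $B(Z)$ be the number of bits that Step 7 uses for these planes of $\by$. The corresponding strings are prefix-free, so $\sum_Z2^{-B(Z)}\le1$ at each level. Each cell of level $j\le t$ is contained in a cell of level $j+1$ whose value of $B$ is no larger. The vector $\ba$ lies in a cell of level $j$ with $B(Z)=B_j$.

\emph{Code.} Fix $\bU$. The nodes of level $j$ are the half-open cubes $Q$ of the grid $\bU+2^j\Z^n$ that meet a cell of level $j$. Let $\gamma(Q)$ be the least value of $B$ among the cells of level $j$ that $Q$ meets. The nodes form a finite forest under inclusion. The function $\gamma$ does not decrease from parent to child, and it vanishes at level $t+1$.

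A cell meets at most $2^n$ cubes of its level. Hence $\sum_Q2^{-\gamma(Q)}\le2^n$ at each level, and Lemma~\ref{lem:kraft} applies with $\nu=\gamma+h$. Let $Q_j$ be the node of level $j$ that contains $\ba$. The encoder emits the binary expansion of the least point of $\Omega(Q_{2d})$, followed by zeros.

For each node $Q$ with $\gamma(Q)\le m$, the first $m+h$ bits determine whether this point lies in $\Omega(Q)$. Among the nodes of level $j$, it lies only in $\Omega(Q_j)$. The decoder can therefore find
\[
\tau=\min\{j\ge 2d:\gamma(Q_j)\le m\}
\]
and the cube $Q_\tau$. It returns the center of this cube. Since $\gamma(Q_k)\le B_k\le m$, we have $\tau\le k$, which proves (i).

\emph{Moments.} Let $\bc_j$ be the center of $Q_j$, and let $\mathcal F_j$ be the $\sigma$-algebra generated by $\bU\bmod2^j$. The cube $Q_j$ is $\mathcal F_j$-measurable, and $\gamma(Q_j)$ depends only on this cube. Hence $\tau$ is a bounded stopping time.

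The vector $\bc_{2d}-\ba$ is uniform on a centered cube of side $2^{2d}$, so it has mean zero and covariance $\frac1{12}4^{2d}\,\mathrm{Id}$. Given $\mathcal F_j$, the cube $Q_{j+1}$ extends $Q_j$ to the left or to the right in each coordinate, independently and with equal probability. Thus $\bc_{j+1}-\bc_j$ has conditional mean zero and conditional covariance $4^{j-1}\mathrm{Id}=\frac1{12}(4^{j+1}-4^j)\,\mathrm{Id}$. It follows that
\[
\bc_j-\ba\qquad\text{and}\qquad(\bc_j-\ba)(\bc_j-\ba)^{\mathsf T}-\tfrac1{12}\,4^j\,\mathrm{Id}
\]
are martingales with mean zero. Optional stopping gives (ii) and the covariance $\frac1{12}\E[4^\tau]\,\mathrm{Id}$, which proves (iii).
\end{proof}

The covariance of the reconstructed block is therefore a multiple of $L_d^{-1}(L_d^{-1})^{\mathsf T}$. This agrees with the variances derived in \cite[Appendix~C]{bias} from independent uniform coefficient errors, and here it holds for each input and each length of at least $h$ bits. Theorem~\ref{thm:progressive} is an existence result. Its forest has exponential size, and we do not claim an efficient implementation.

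\section{Conclusion}\label{sec:conclusion}

In this paper, we determined when the encoder alone can remove the bias of fixed-rate ZFP for every block. Within the model of Section~\ref{sec:algorithm}, one bit per value is a threshold in two senses. An unbiased encoder exists exactly when more than one bit per value follows the header. In addition, $n+1$ spare bits keep its error within $16d$ quantization steps, while a shortfall can force an error that is exponential in the number of missing bits. For each block, $\Phi_p$ gives the least error up to a factor $O(d)$ and an additive term $O(d\Delta)$. At three or more bits per value after the header, stopped rounding supplies a simple fixed-rate counterpart of precompression rounding.

These results are theoretical, and we have not run numerical experiments. The bounds concern the transform coefficients and pass to the data through \eqref{eq:norms}. An implementation would need to compute the coefficients exactly and guard against overflow at low rates, and the final conversion to floating point may reintroduce a bias of the order of machine precision. It remains open whether the factor $d$ in Theorem~\ref{thm:main} can be removed from the comparison with the best encoding, and whether Theorem~\ref{thm:progressive} can be realized by a coder as fast as Step 7.

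\end{document}
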